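# The exact step-size range of a hybrid implicit steepest-descent method for triple hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Liou, Wen and Lo proved strong convergence of a hybrid implicit steepest-descent algorithm whose middle operator is $\beta$-inverse-strongly monotone. They required a step $\lambda\le2\beta$, Mann weights tending to some $\xi\in(0,\frac12]$, and an a posteriori rate condition on the iterates. For the same operators and the same inexact projections, we remove the rate condition. We then show, for each $\xi\in(0,1)$, that the algorithm converges for all admissible data and parameter sequences if and only if $(1-\xi)\lambda<2\beta$. This exceeds the range $\lambda<2(1+\xi)\beta$ given by the theory of averaged mappings. A variant with slowly varying regularization covers the case of equality and, with vanishing relaxation, monotone Lipschitz middle operators with any fixed $\lambda$. We also obtain the exact step-size range of under-relaxed forward–backward splitting for an inverse-strongly monotone operator plus a subdifferential.

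**Keywords:** triple hierarchical variational inequality, hybrid steepest descent, inverse-strong monotonicity, regularized gap function, strong convergence.

**MSC:** 47J20, 47H05, 47H09, 65K15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $P_X$ is the projection onto a nonempty closed convex set $X$. For $G:H\to H$ we write
$$VI(X,G)=\{x\in X:\langle Gx,y-x\rangle\ge0\ \text{ for all }y\in X\}.$$

Yamada's hybrid steepest-descent method [17] solves strongly monotone problems of this kind over fixed point sets. Iiduka [9] and Zeng, Wong and Yao [18] added a further level, assuming a rate condition on the iterates. Anh, Kim and Muu [1] treated bilevel problems with an inner extragradient loop. Ceng, Liou, Wen and Lo [5] combined these ideas for the following mappings of $H$ into itself.

- **(H1)** $T_1,\dots,T_N$ are nonexpansive, $B$ is monotone and $L_2$-Lipschitz, and $A$ is monotone and Lipschitz. The sets
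$$C=\bigcap_{i=1}^N\operatorname{Fix}(T_i),\qquad S=VI(C,B),\qquad \Omega=VI(S,A)$$
are nonempty.
- **(H2)** $\mathcal A$ is $\bar\eta$-strongly monotone and $L_1$-Lipschitz, and $F$ is $\eta$-strongly monotone and $\kappa$-Lipschitz. Constants $\nu\in(0,2\bar\eta/L_1^2)$ and $\mu\in(0,2\eta/\kappa^2)$ are fixed.
- **(H3)** $A$ is $\beta$-inverse-strongly monotone: $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ for all $x,y$, with $\beta>0$.

We write $T_{[k]}$ for the cyclic enumeration of the $T_i$.

**Algorithm 1.1** ([5, Algorithm 3.2]). Take $u,x_0\in H$, $\lambda>0$, and positive sequences with
$$
\begin{gathered}
\alpha_k+\beta_k+\gamma_k=1,\quad \alpha_k\to0,\quad \textstyle\sum\alpha_k=\infty,\quad \beta_k\to\xi,\quad\delta_k\to0,\\
\textstyle\sum(\lambda_k+\bar\epsilon_k)<\infty,\quad \lambda_k=o(\alpha_k),\quad\lambda_k\le\min\{1,1/L_2\}.
\end{gathered}\tag{1.1}
$$

*Step 1.* Compute
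$$
\begin{aligned}
u_k&=\beta_kx_k+(1-\beta_k)(I-\lambda_k\mu F)T_{[k+1]}u_k,& v_k&=u_k-\alpha_k\nu\mathcal Au_k,\\
y_k&=P_C(v_k-\lambda_kBv_k),& z_k&=P_C(v_k-\lambda_kBy_k).
\end{aligned}
$$

*Step 2.* Starting from $x_{k,0}=z_k-\lambda Az_k$, iterate
$$x_{k,j+1}=\alpha_jx_{k,0}+\beta_jx_{k,j}+\gamma_jP_C\big(x_{k,j}-\delta_jBP_C(x_{k,j}-\delta_jBx_{k,j})\big)$$
until an iterate $h_k$ satisfies $\|h_k-P_Sx_{k,0}\|\le\bar\epsilon_k$.

*Step 3.* Put $x_{k+1}=\alpha_ku+\beta_kx_k+\gamma_kh_k$.

**Theorem 1.2** ([5, Theorems 3.10 and 3.11]). *Assume (H1)–(H3), $\xi\in(0,\frac12]$ and $\lambda\le2\beta$.*

*(a) If $\|x_k-v_k\|=o(\alpha_k)$, then $x_k$ and $z_k$ converge strongly to the point of $VI(\Omega,\mathcal A)$.*

*(b) If $\|x_{k+1}-x_k\|+\bar\epsilon_k=o(\alpha_k)$, then they converge strongly to the point $x^*\in\Omega$ with*
$$\langle x^*-u+(1-\xi)\nu\mathcal Ax^*,\,p-x^*\rangle\ge0\qquad\text{for all }p\in\Omega.\tag{1.2}$$

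The rate conditions in (a) and (b) concern the unknown iterates. For $\lambda\le2\beta$, subsequence arguments such as Maingé's [12] are the standard way to avoid them. The harder question is how large $\lambda$ can be.

Steps 2 and 3 perturb the relaxed forward–backward mapping
$$R=(1-\theta)I+\theta(I+\lambda M)^{-1}(I-\lambda A),\tag{1.3}$$
where $\theta=1-\xi$ and $M$ is the normal cone operator of $S$. The widest range we know of for a general inverse-strongly monotone $A$ is the following.

**Theorem 1.3** (see [3, 8, 11]). *Let $M$ be maximal monotone and let $A$ satisfy (H3). If $0<\theta\le1$ and $0<\lambda<2\beta(2-\theta)$, then $R$ is averaged. Its iterates converge weakly to a zero of $A+M$ whenever one exists.*

This range never reaches $4\beta$. When $A$ is a gradient and $M$ is a subdifferential, the weaker condition $\theta\lambda<2\beta$ is known to suffice; see Salzo [14]. That argument uses the decrease of an objective function, which a variational inequality does not have.

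In this paper we obtain the product condition without assuming that $A$ is a gradient.

1. Under (H1)–(H3) and (1.1), for $\xi\in(0,1)$, Algorithm 1.1 always converges to the solution of (1.2) **if and only if $(1-\xi)\lambda<2\beta$** (Theorem 3.7). No condition on the iterates is needed. At $\xi=\frac12$, the bounds on $\lambda$ in Theorems 1.2, 1.3 and 3.7 are $2\beta$, $3\beta$ and $4\beta$. At $\xi=0.9$, the last two are $3.8\beta$ and $20\beta$.
2. Sufficiency follows from Theorem 3.6, which also admits nonconvergent Mann weights, weights tending to $1$, and certain nonsummable errors.
3. A regularized variant, under the parameter conditions of Theorem 3.10, reaches $VI(\Omega,\mathcal A)$ for $\theta\lambda\le2\beta$. With vanishing relaxation it does so without (H3), for every fixed $\lambda$.

Beyond the bound of Theorem 1.3, $R$ need not be quasi-nonexpansive, and convergence can fail for a general maximal monotone $M$ (Proposition 3.8). We therefore add Fukushima's regularized gap function [7] to the squared distance. Fukushima used this function in a line-search method, and the sum is a known Lyapunov function for continuous-time projection dynamics; see Xia, Leung and Wang [15]. Our main estimate, Lemma 3.3, shows that the sum decreases in discrete time up to the exact threshold, with an error term precise enough to identify the limit.

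As in [5], we assume that $P_S$ can be approximated to a prescribed tolerance. We do not remove this requirement.

## 2. Preliminaries

The letter $K$ denotes positive constants that are independent of $k$ and may change from line to line. The function $\varphi:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. Both $\operatorname{prox}_\varphi=(I+\partial\varphi)^{-1}$ and $I-\operatorname{prox}_\varphi$ are nonexpansive. If $\varphi$ is the indicator function of $S$, then $\operatorname{prox}_\varphi=P_S$.

**Lemma 2.1** ([4, 17]). *Let $G:H\to H$ be monotone and Lipschitz, and let $X$ be nonempty, closed and convex.*

*(i) $VI(X,G)$ is closed and convex. It is a singleton if $G$ is strongly monotone.*

*(ii) If $G$ is $\eta$-strongly monotone and $\kappa$-Lipschitz and $0<\mu<2\eta/\kappa^2$, there is $\tau\in(0,1]$ such that $I-t\mu G$ is $(1-t\tau)$-Lipschitz for all $t\in[0,1]$.*

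*(iii) $G+\partial\varphi$ is maximal monotone, so its graph is sequentially closed in the weak $\times$ strong topology.*

**Lemma 2.2** ([16]). *Suppose $a_k\ge0$ and $a_{k+1}\le(1-c_k)a_k+c_kb_k+d_k$, where $c_k\in[0,1]$, $\sum c_k=\infty$, $\limsup b_k\le0$, $d_k\ge0$ and $\sum d_k<\infty$. Then $a_k\to0$.*

Given positive numbers $t_k$, we call a nonnegative sequence *negligible* if it is bounded by an $o(t_k)$ sequence plus a nonnegative summable sequence. The symbol $\zeta_k$ denotes negligible sequences, which may change from line to line.

**Lemma 2.3.** *Let $t_k\to0$, $\sum t_k=\infty$, $m>0$ and $V_k\ge0$. Suppose that, for large $k$,*
$$V_{k+1}\le(1-mt_k)V_k+t_k\chi_k+\zeta_k(1+V_k),\qquad \chi_k\le K(1+\sqrt{V_k}).$$
*Then $\{V_k\}$ is bounded. If also $\limsup\chi_k\le0$, then $V_k\to0$.*

*Proof.* For large $k$ we have $\chi_k\le\frac m4V_k+K$ and $\zeta_k\le\frac m4t_k+d_k$, with $d_k\ge0$ summable. Hence
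$$1+V_{k+1}\le\left(1-\tfrac m2t_k+d_k\right)(1+V_k)+Kt_k\le(1+d_k)\max\{1+V_k,\,2K/m\}.$$
This gives boundedness, and Lemma 2.2 gives the second assertion. ∎

For $s\in\operatorname{dom}\varphi$ and $b\in H$, define the regularized gap
$$g(s,b)=\sup_{v\in\operatorname{dom}\varphi}\left\{\langle b,s-v\rangle+\varphi(s)-\varphi(v)-\tfrac12\|s-v\|^2\right\}.$$
To the pair $(s,b)$ we attach
$$
\begin{gathered}
w=\operatorname{prox}_\varphi(s-b),\qquad d=w-s,\qquad n=-b-d\in\partial\varphi(w),\\
D(v)=\varphi(v)-\varphi(w)-\langle n,v-w\rangle .
\end{gathered}\tag{2.1}
$$
The function $D$ is convex and nonnegative, and $D(w)=0$.

**Lemma 2.4.** *With the notation (2.1), the following hold.*

*(i) $g(s,b)=\frac12\|d\|^2+D(s)$.*

*(ii) $g(s',b')\le\frac12\|b'-b-d\|^2+D(s')$ for all $s'\in\operatorname{dom}\varphi$ and $b'\in H$.*

*(iii) Let $\theta\in(0,1]$, $p\in\operatorname{dom}\varphi$ and $a\in H$. Put $s^+=s+\theta d$ and $\psi(v)=\varphi(v)-\varphi(p)+\langle a,v-p\rangle$. Then*
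$$\tfrac12\|s^+-p\|^2\le\tfrac12\|s-p-\theta(b-a)\|^2+\theta(1-\theta)\big(D(s)-\psi(s)\big)-\theta^2\psi(w).$$

*Proof.* For $v\in\operatorname{dom}\varphi$,
$$\langle b',s'-v\rangle+\varphi(s')-\varphi(v)=\langle b'+n,s'-v\rangle+D(s')-D(v).$$
Young's inequality and $D(v)\ge0$ give (ii). When $(s',b')=(s,b)$, the bound is attained at $v=w$, which gives (i).

For (iii), write $s^+-p=[s-p-\theta(b-a)]-\theta(n+a)$. It follows that
$$\tfrac12\|s^+-p\|^2\le\tfrac12\|s-p-\theta(b-a)\|^2-\theta\langle n+a,s^+-p\rangle.$$
Moreover,
$$\langle n+a,v-p\rangle=\psi(v)+D(p)-D(v)\ge\psi(v)-D(v).$$
Apply this at $v=s$ and $v=w$, with weights $1-\theta$ and $\theta$. ∎

**Lemma 2.5.** *Let $A$ be monotone and Lipschitz. If $s_k\rightharpoonup\bar s$, $b_k-\lambda As_k\to0$ and $g(s_k,b_k)\to0$, then $0\in\lambda A\bar s+\partial\varphi(\bar s)$.*

*Proof.* Use (2.1) for $(s_k,b_k)$. Lemma 2.4(i) gives $d_k\to0$. Thus $w_k\rightharpoonup\bar s$ and $\lambda Aw_k+n_k\to0$, and Lemma 2.1(iii) applies. ∎

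## 3. Iterative algorithm and convergence criteria

We assume (H1) and (H2), and state explicitly where (H3) is used.

**Problem 3.1.** Given $u\in H$ and $\omega\in[0,1]$, find the point $x^*$ of $VI(\Omega,G)$, where
$$Gx=\omega(x-u)+(1-\omega)\mathcal Ax.$$

The operator $G$ is Lipschitz and strongly monotone with modulus $m=\omega+(1-\omega)\bar\eta$. By Lemma 2.1(i), $x^*$ exists and is unique.

We separate the steepest-descent weight in Algorithm 1.1 from the anchor weight.

**Algorithm 3.2.** Take $x_0\in H$, $\lambda>0$, $\lambda_k\in[0,1]$, $\alpha_k,\sigma_k,\bar\epsilon_k\ge0$ and $\beta_k,\gamma_k>0$, with $\alpha_k+\beta_k+\gamma_k=1$.

*Step 1.* Compute $u_k,v_k,y_k,z_k$ as in Algorithm 1.1, but with $v_k=u_k-\sigma_k\mathcal Au_k$.

*Step 2.* Choose any $h_k$ within distance $\bar\epsilon_k$ of $w_k:=P_S(z_k-\lambda Az_k)$.

*Step 3.* Put $x_{k+1}=\alpha_ku+\beta_kx_k+\gamma_kh_k$.

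The equation for $u_k$ has a unique solution by Lemma 2.1(ii) and the contraction principle. Set
$$\theta_k=1-\beta_k,\qquad t_k=\alpha_k+\theta_k\sigma_k.$$
We impose two conditions on Algorithm 3.2.

- **(P1)** $\inf\beta_k>0$, $\ t_k>0$, $\ t_k/\theta_k\to0$, $\ \sum t_k=\infty$, and $\alpha_k/t_k\to\omega$.
- **(P2)** $\lambda_k+\bar\epsilon_k\to0$, and $\theta_k(\lambda_k+\bar\epsilon_k)$ is negligible.

By (P1), $\sigma_k\to0$, and both $\theta_k\sigma_k^2$ and $\alpha_k^2/\theta_k$ are $o(t_k)$.

The main estimate concerns one relaxed step evaluated at a displaced point $s+e$. We state it for a general $\varphi$.

**Lemma 3.3.** *Let $A$ satisfy (H3), let $-\lambda Ap\in\partial\varphi(p)$, and let $0<\bar\theta<\min\{1,2\beta/\lambda\}$. Put*
$$g(s)=g(s,\lambda As),\qquad \Lambda(s)=\tfrac12\|s-p\|^2+g(s).$$
*For $s\in\operatorname{dom}\varphi$, $e\in H$ and $0<\theta\le\bar\theta$, let*
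$$\tilde w=\operatorname{prox}_\varphi\big(s+e-\lambda A(s+e)\big),\qquad s^+=s+\theta(\tilde w-s).$$
*There are $c,K>0$, depending only on $\beta,\lambda,\bar\theta$, such that*
$$\|\tilde w-s\|\le\sqrt{2g(s)}+K\|e\|,\tag{3.1}$$
$$g(s^+)\le g(s)+K\theta\|e\|^2,\tag{3.2}$$
$$\Lambda(s^+)\le\Lambda(s)-c\theta g(s)+\theta\langle e,s-p\rangle+K\theta\|e\|^2.\tag{3.3}$$

*Proof.* Put $c_0=\beta/\lambda-\bar\theta/2>0$. Let $w,d,n,D$ be attached to $(s,\lambda As)$. Let $\tilde w,\tilde d,\tilde n,\tilde D$ be attached to $(s,\tilde b)$, where $\tilde b=\lambda A(s+e)-e$.

Since $\|\tilde b-\lambda As\|\le K\|e\|$, we have
$$\|\tilde w-w\|=\|\tilde d-d\|\le K\|e\|,\qquad\|\tilde n-n\|\le K\|e\|.$$
Together with Lemma 2.4(i), this proves (3.1). It also gives
$$D(\tilde w)\le D(\tilde w)+\tilde D(w)=\langle n-\tilde n,w-\tilde w\rangle\le K\|e\|^2\tag{3.4}$$
and
$$\tilde D(s)=D(s)-D(\tilde w)+\langle\tilde n-n,\tilde d\rangle\le D(s)+K\|e\|\big(\sqrt{g(s)}+\|e\|\big).\tag{3.5}$$

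*The gap.* Let $\Delta=\lambda(As^+-As)$. Since $s^+-s=\theta\tilde d$, (H3) yields $\langle\Delta,\tilde d\rangle\ge\frac{\beta}{\lambda\theta}\|\Delta\|^2$. Therefore
$$
\begin{aligned}
\tfrac12\|\Delta-d\|^2&=\tfrac12\|d\|^2+\tfrac12\|\Delta\|^2-\langle\Delta,\tilde d\rangle+\langle\Delta,\tilde d-d\rangle\\
&\le\tfrac12\|d\|^2-\frac{c_0}{\theta}\|\Delta\|^2+K\|\Delta\|\|e\|\\
&\le\tfrac12\|d\|^2+K\theta\|e\|^2.
\end{aligned}
$$
By convexity and (3.4), $D(s^+)\le(1-\theta)D(s)+K\theta\|e\|^2$. Parts (i) and (ii) of Lemma 2.4 now give
$$g(s^+)\le g(s)-\theta D(s)+K\theta\|e\|^2.\tag{3.6}$$
In particular, (3.2) holds.

*The distance.* Take $a=\lambda Ap$ in Lemma 2.4(iii), so that $\psi\ge0$. Put $\hat a=\lambda A(s+e)-a$. Then $\tilde b-a=\hat a-e$, and (H3) gives $\langle\hat a,s+e-p\rangle\ge\frac\beta\lambda\|\hat a\|^2$. Expanding the square,
$$
\begin{aligned}
\tfrac12\|s-p-\theta(\hat a-e)\|^2\le{}&\tfrac12\|s-p\|^2+\theta\langle e,s-p\rangle-c_0\theta\|\hat a\|^2\\
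&+\theta(1-\theta)\langle\hat a,e\rangle+\tfrac{\theta^2}2\|e\|^2.
\end{aligned}
$$
Lemma 2.4(iii) for the pair $(s,\tilde b)$, followed by Young's inequality, yields
$$
\begin{aligned}
\tfrac12\|s^+-p\|^2\le{}&\tfrac12\|s-p\|^2+\theta\langle e,s-p\rangle+\theta\tilde D(s)\\
&-2c\theta\big(\|\hat a\|^2+\psi(s)\big)+K\theta\|e\|^2,
\end{aligned}\tag{3.7}
$$
where $2c=\min\{c_0/2,\,1-\bar\theta\}$.

For the pair $(p,a)$, the objects in (2.1) are $p$, $0$, $-a$ and $\psi$. Lemma 2.4(ii) for that pair gives
$$g(s)\le\tfrac12\|\lambda As-a\|^2+\psi(s)\le\|\hat a\|^2+\psi(s)+K\|e\|^2.$$
Add (3.6) and (3.7), and insert this bound and (3.5). The terms $\theta D(s)$ cancel, leaving
$$\Lambda(s^+)\le\Lambda(s)-2c\theta g(s)+\theta\langle e,s-p\rangle+K\theta\|e\|\big(\sqrt{g(s)}+\|e\|\big).$$
Young's inequality gives (3.3). ∎

Until Corollary 3.12, $\varphi$ is the indicator function of $S$. For Algorithm 3.2 we take $p=x^*$. The iterates need not lie in $S$, so we compare them with the sequence in $S$ defined by
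$$s_0=P_Sx_0,\qquad s_{k+1}=s_k+\theta_k(w_k-s_k).\tag{3.8}$$
Put
$$r_k=x_k-s_k,\qquad e_k=z_k-s_k,\qquad M_k=1+\|s_k-p\|+\|r_k\|.$$
The passage from $s_k$ to $s_{k+1}$ is the step of Lemma 3.3 with $e=e_k$.

**Lemma 3.4.** *Under (P1), the points $u_k,v_k,y_k,z_k,w_k$ have norm at most $KM_k$, and*
$$\|e_k\|\le\|r_k\|+K(\sigma_k+\lambda_k)M_k,\tag{3.9}$$
$$\langle e_k-r_k,s_k-p\rangle\le-\sigma_k\langle\mathcal As_k,s_k-p\rangle+K\|r_k\|^2+K(\sigma_k^2+\lambda_k)M_k^2.\tag{3.10}$$

*Proof.* Let $q\in C$. Since $I-\lambda_k\mu F$ is nonexpansive,
$$\|u_k-q\|\le\beta_k\|x_k-q\|+\theta_k\big(\|u_k-q\|+\lambda_k\mu\|Fq\|\big).$$
Using $\inf\beta_k>0$ and the nonexpansiveness of $P_C$, we obtain
$$\|u_k-q\|\le\|x_k-q\|+K\lambda_k\|Fq\|,\qquad\|z_k-q\|\le\|v_k-q\|+\lambda_k\|By_k\|.\tag{3.11}$$
The choice $q=p$ bounds $\|u_k\|$, and the other norm bounds follow by Lipschitz continuity. The choice $q=s_k$ gives $\|u_k-s_k\|\le\|r_k\|+K\lambda_kM_k$, and then (3.9).

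Squaring (3.11) with $q=p$ and expanding $\|v_k-p\|^2$, we find
$$\|z_k-p\|^2-\|x_k-p\|^2\le-2\sigma_k\langle\mathcal Au_k,u_k-p\rangle+K(\sigma_k^2+\lambda_k)M_k^2.$$
Replacing $u_k$ by $s_k$ on the right costs at most
$$K\sigma_kM_k\|u_k-s_k\|\le\|r_k\|^2+K(\sigma_k^2+\lambda_k)M_k^2.$$
The left side equals $2\langle e_k-r_k,s_k-p\rangle+\|e_k\|^2-\|r_k\|^2$. This proves (3.10). ∎

**Lemma 3.5.** *Assume (H3), (P1), (P2) and $\lambda\limsup\theta_k<2\beta$. Put $E_k=g(s_k)+\|r_k\|^2$. There are $Q\ge2$ and $c_1>0$ such that*
$$V_k=\Lambda(s_k)+\langle r_k,s_k-p\rangle+Q\|r_k\|^2$$
*satisfies*
$$\tfrac14\|s_k-p\|^2+E_k\le V_k\le\|s_k-p\|^2+(Q+1)E_k\tag{3.12}$$
*and, for large $k$,*
$$V_{k+1}\le V_k-c_1\theta_kE_k-t_k\langle Gs_k,s_k-p\rangle+\zeta_k(1+V_k).\tag{3.13}$$

*Proof.* Since $|\langle r_k,s_k-p\rangle|\le\frac14\|s_k-p\|^2+\|r_k\|^2$, the bounds (3.12) hold for every $Q\ge2$. In particular, $M_k^2\le K(1+V_k)$.

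There is $\bar\theta<\min\{1,2\beta/\lambda\}$ with $\theta_k\le\bar\theta$ for large $k$. For these $k$, (3.3), (3.9) and (3.10) give
$$
\begin{aligned}
\Lambda(s_{k+1})\le{}&\Lambda(s_k)-c\theta_kg(s_k)+\theta_k\langle r_k,s_k-p\rangle-\theta_k\sigma_k\langle\mathcal As_k,s_k-p\rangle\\
&+K\theta_k\|r_k\|^2+\zeta_kM_k^2.
\end{aligned}\tag{3.14}
$$

Subtracting (3.8) from Step 3, we get
$$r_{k+1}=(1-\theta_k)r_k+q_k,\qquad q_k=\alpha_k(u-w_k)+\gamma_k(h_k-w_k).\tag{3.15}$$
Here $\|q_k\|\le K\alpha_kM_k+\theta_k\bar\epsilon_k$. By convexity of the squared norm,
$$\|r_{k+1}\|^2\le(1-\theta_k)\|r_k\|^2+\frac{\|q_k\|^2}{\theta_k}\le(1-\theta_k)\|r_k\|^2+\zeta_kM_k^2.\tag{3.16}$$

Equations (3.8) and (3.15) also give
$$\langle r_{k+1},s_{k+1}-p\rangle=(1-\theta_k)\langle r_k,s_k-p\rangle-\alpha_k\langle s_k-u,s_k-p\rangle+R_k,\tag{3.17}$$
where
$$R_k=\langle w_k-s_k,\ \theta_kr_{k+1}-\alpha_k(s_k-p)\rangle+\gamma_k\langle h_k-w_k,s_k-p\rangle.$$
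By (3.1), $\|w_k-s_k\|^2\le4g(s_k)+K\|e_k\|^2$. Young's inequality, (3.9) and (3.16) therefore yield
$$
\begin{aligned}
R_k&\le\tfrac c8\theta_k\|w_k-s_k\|^2+K\theta_k\|r_{k+1}\|^2+K\frac{\alpha_k^2}{\theta_k}M_k^2+\theta_k\bar\epsilon_kM_k\\
&\le\tfrac c2\theta_kg(s_k)+K\theta_k\|r_k\|^2+\zeta_kM_k^2.
\end{aligned}
$$

Add (3.14), (3.17) and $Q$ times (3.16). The terms $\theta_k\langle r_k,s_k-p\rangle$ cancel. The constants $K$ above do not depend on $Q$, so a large $Q$ absorbs the terms $K\theta_k\|r_k\|^2$. Finally, $\alpha_k/t_k\to\omega$ implies
$$\|\alpha_k(s_k-u)+\theta_k\sigma_k\mathcal As_k-t_kGs_k\|\le o(t_k)M_k.$$
This proves (3.13). ∎

**Theorem 3.6.** *Assume (H1)–(H3), (P1), (P2) and*
$$\lambda\limsup_{k\to\infty}(1-\beta_k)<2\beta.$$
*Then the sequences $\{x_k\}$ and $\{z_k\}$ of Algorithm 3.2 converge strongly to the solution of Problem 3.1.*

*If, in addition, $\sup\beta_k<1$ and $t_k+\lambda_k+\bar\epsilon_k=O(1/k)$, then*
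$$\operatorname{dist}(x_k,S)=O(1/k),\qquad\|x_k-P_S(x_k-\lambda Ax_k)\|=o(k^{-1/2}).$$

*Proof.* **Step 1: boundedness.** Strong monotonicity gives
$$\langle Gs_k,s_k-p\rangle\ge m\|s_k-p\|^2+\langle Gp,s_k-p\rangle.$$
For large $k$ we have $m(Q+1)t_k\le c_1\theta_k/2$. Hence (3.12) and (3.13) imply
$$V_{k+1}\le(1-mt_k)V_k+t_k\chi_k+\zeta_k(1+V_k),\qquad\chi_k=\langle Gp,p-s_k\rangle-\frac{c_1\theta_k}{2t_k}E_k.$$
Since $\chi_k\le2\|Gp\|\sqrt{V_k}$, Lemma 2.3 shows that $\{V_k\}$ is bounded. So is $\{M_k\}$.

**Step 2: convergence.** Suppose that $\chi_k\ge\varepsilon>0$ along a subsequence. Along it, $E_k\le Kt_k/\theta_k\to0$. Pass to a further subsequence with $s_k\rightharpoonup\bar s$. Lemma 2.5 gives $\bar s\in\Omega$, and so
$$\varepsilon\le\langle Gp,p-\bar s\rangle\le0,$$
a contradiction. Thus $\limsup\chi_k\le0$, and Lemma 2.3 gives $V_k\to0$. By (3.12) and (3.9), $s_k\to p$, $r_k\to0$ and $e_k\to0$. Therefore $x_k\to p$ and $z_k\to p$.

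**Step 3: rates.** Under the additional hypotheses, (3.15) gives $\|r_k\|=O(1/k)$. This proves the first rate. By (3.9), $\|e_k\|=O(1/k)$, so (3.2) gives $g(s_{k+1})\le g(s_k)+K/k^2$ for large $k$.

Summing (3.13) over $n/2\le k\le n$, and using $V_k\to0$, $s_k\to p$ and $t_k=O(1/k)$, we obtain
$$\sum_{n/2\le k\le n}g(s_k)\to0.$$
Fix $\varepsilon\in(0,\frac12)$. For large $n$ and $(1-\varepsilon)n\le k\le n$ we have $g(s_n)\le g(s_k)+K\varepsilon/n$. Averaging over these $k$ shows that $\limsup n\,g(s_n)\le K\varepsilon$. Hence $g(s_n)=o(1/n)$. The second rate follows from
$$\|x_k-P_S(x_k-\lambda Ax_k)\|\le\sqrt{2g(s_k)}+K\|r_k\|.\qquad∎$$

For example, take $\alpha_k=0$, $\theta_k=\sigma_k=(k+2)^{-1/2}$ and $\lambda_k+\bar\epsilon_k=o(\sigma_k)$. The iterates then converge to the point of $VI(\Omega,\mathcal A)$ for every $\lambda>0$, without knowledge of $\beta$.

We now return to the unmodified algorithm of [5].

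**Theorem 3.7.** *Fix $\beta,\lambda,\mu,\nu>0$ and $\xi\in(0,1)$. The following are equivalent.*

*(i) $(1-\xi)\lambda<2\beta$.*

*(ii) For all data satisfying (H1)–(H3), all $u,x_0$, and all sequences satisfying (1.1), the iterates $x_k$ and $z_k$ of Algorithm 1.1 converge strongly to the solution of (1.2).*

*If $(1-\xi)\lambda>2\beta$, then every choice of sequences satisfying (1.1) produces unbounded iterates for some problem on $\mathbb R$.*

*Proof.* Algorithm 1.1 is Algorithm 3.2 with $\sigma_k=\nu\alpha_k$. Then $t_k=(1+\nu\theta_k)\alpha_k$, and (1.1) implies (P1) and (P2) with $\omega=1/(1+(1-\xi)\nu)$. For this $\omega$, Problem 3.1 is (1.2). Thus (i) implies (ii) by Theorem 3.6.

For the converse, take
$$H=\mathbb R,\quad T_i=I,\quad B=0,\quad F=I/\mu,\quad\mathcal A=I/\nu,\quad A=aI,\quad 0<a\le1/\beta.$$
Then $S=\mathbb R$, $\Omega=\{0\}$, and the inner loop returns $h_k=x_{k,0}$. The algorithm becomes $x_{k+1}=m_kx_k+\alpha_ku$, where
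$$m_k=\beta_k+\frac{\gamma_k(1-\alpha_k)\beta_k}{\beta_k+\theta_k\lambda_k}(1-\lambda a)=1-\theta_k\lambda a+O(\alpha_k).$$

Suppose $(1-\xi)\lambda>2\beta$. Each $m_k$ vanishes for at most one value of $a$. We can therefore choose $a\le1/\beta$ such that $(1-\xi)\lambda a>2$ and all $m_k\ne0$. With $u=0$ and $x_0=1$, we get $|x_k|\to\infty$.

Suppose $(1-\xi)\lambda=2\beta$. Take $a=1/\beta$, $u=1$, $\beta_k=\xi$, and
$$\alpha_k=\frac{2+(-1)^k}{k+k_0},\qquad\lambda_k=\bar\epsilon_k=\delta_k=\alpha_k^2,\qquad k_0>\frac3{1-\xi}.$$
Then (1.1) holds and $m_k=-1+O(\alpha_k)$. If $x_k\to0$, then $x_{k+1}+x_k=(1+o(1))\alpha_k$. It follows that $x_{2j}-x_{2j+2}=(1+o(1))/j$, which is impossible for a convergent sequence. ∎

The next proposition shows that Theorem 3.7 cannot be proved using only the firm nonexpansiveness of $P_S$. Note that $2\beta(2-\theta)<2\beta/\theta$ for $0<\theta<1$.

**Proposition 3.8.** *Let $0<\theta<1$ and $\lambda>2\beta(2-\theta)$. There is a linear $\beta$-inverse-strongly monotone $A$ on $\mathbb R^2$ with the following properties.*

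*(i) For some linear maximal monotone $M$, the iterates of (1.3) diverge from every nonzero point.*

*(ii) For some line $X$ through $0$, the mapping $(1-\theta)I+\theta P_X(I-\lambda A)$ fixes $0$ but increases the norm of some vector.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and put $\ell=\lambda/(2\beta)$. For small $\varepsilon>0$, choose $a\in\mathbb C$ with $\operatorname{Re}a=\varepsilon$ and $|a|^2=2\ell\varepsilon$. Let $\lambda A$ be multiplication by $a$, so that (H3) holds. Let $\lambda M$ be multiplication by $it$, with $t\in\mathbb R$.

The mapping (1.3) is multiplication by $1-\theta/z$, where $z=1+(1-a)/(a+it)$. This factor has modulus greater than $1$ exactly when $\operatorname{Re}z<\theta/2$. As $t$ varies, $1/(a+it)$ traces the circle with diameter $[0,1/\varepsilon]$, except for $0$. Hence
$$\inf_t\operatorname{Re}z=1+\frac{1-\varepsilon-\sqrt{1+2(\ell-1)\varepsilon}}{2\varepsilon}\ \longrightarrow\ 1-\frac\ell2<\frac\theta2\qquad(\varepsilon\to0).$$
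Suitable $\varepsilon$ and $t$ therefore give (i).

For these values put $w=(1-a)/(1+it)$ and $X=\mathbb Rw$. Since $1-a-w=itw$ is orthogonal to $w$, we have $P_X(1-a)=w$. The mapping in (ii) thus sends $1$ to $1-\theta/z$. ∎

Hypothesis (H3) cannot simply be dropped from Theorem 3.6, even when $\theta_k\to0$. On $H=\mathbb C$, take $T_i=I$, $B=0$, $\lambda A=iI$, $\mathcal A=(1-2i)I$ and $\alpha_k=\lambda_k=\bar\epsilon_k=0$. Each iteration then multiplies $x_k$ by a number with real part $1+\theta_k\sigma_k$.

The remedy is to evaluate $A$ and $\mathcal A$ at the same point, as in the iterative regularization of Bakushinskii and Polyak [2]. Two-level problems with monotone Lipschitz operators can already be solved by extragradient and regularization methods; see [2, 6, 10, 12]. The scheme below uses one evaluation of $A$ and one approximate projection per iteration, and the step $\lambda$ inside the projection is fixed and arbitrary.

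**Algorithm 3.9.** Take $x_0\in H$, $\lambda>0$ and $\theta_k,\sigma_k\in(0,1]$. Put
$$\Phi_k=(1-\sigma_k)\lambda A+\sigma_k\nu\mathcal A.$$
Choose $h_k$ within distance $\bar\epsilon_k$ of $w_k:=P_S(x_k-\Phi_kx_k)$, and set $x_{k+1}=(1-\theta_k)x_k+\theta_kh_k$.

Below, $t_k=\theta_k\sigma_k$, and $\tau$ is the constant of Lemma 2.1(ii) for $\mathcal A$ and $\nu$.

**Theorem 3.10.** *Assume (H1), (H2) and*
$$\sigma_k\to0,\qquad\textstyle\sum t_k=\infty,\qquad|\sigma_{k+1}-\sigma_k|=o(t_k),\qquad\bar\epsilon_k=o(\sigma_k).$$
*Suppose that one of the following holds:*

*(a) $\theta_k=o(\sigma_k)$;*

*(b) $A$ satisfies (H3), and $\theta_k\lambda\le2\beta$ for all $k$.*

*Then the iterates of Algorithm 3.9 converge strongly to the point of $VI(\Omega,\mathcal A)$.*

*In case (b), if $\theta_k=\theta$, $\sigma_k=k_0/(k+k_0)$ with $k_0>2/(\tau\theta)$, and $\bar\epsilon_k=O(k^{-2})$, then*
$$\|x_k-P_S(x_k-\lambda Ax_k)\|=O(1/k).$$

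Case (a) includes $\sigma_k=(k+1)^{-1/3}$ and $\theta_k=(k+1)^{-2/3}$. The rate in case (b) has the order that Sabach and Shtern [13] obtained for nonexpansive mappings.

*Proof.* Let $p$ be the point of $VI(\Omega,\mathcal A)$. We have
$$I-\theta_k\Phi_k=(1-\sigma_k)(I-\theta_k\lambda A)+\sigma_k(I-\theta_k\nu\mathcal A).$$
In case (b), $I-\theta_k\lambda A$ is nonexpansive. In case (a), monotonicity makes it Lipschitz with constant $1+O(\theta_k^2)=1+o(t_k)$. In both cases, for large $k$, the mapping $I-\theta_k\Phi_k$ is Lipschitz with constant
$$\rho_k=1-\tau t_k/2,\qquad\text{and}\qquad 1-\theta_k/2\le\rho_k^2.$$
We consider only such $k$.

Define $s_k$ by (3.8) and put $r_k=x_k-s_k$. Then $r_{k+1}=(1-\theta_k)r_k+\theta_k(h_k-w_k)$. Since $\sigma_k/\sigma_{k+1}=1+o(\theta_k)$,
$$\frac{\|r_{k+1}\|}{\sigma_{k+1}}\le\Big(1-\frac{\theta_k}2\Big)\frac{\|r_k\|}{\sigma_k}+o(\theta_k).$$
Lemma 2.2 gives $\|r_k\|=o(\sigma_k)$.

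Put $b_k=\Phi_kx_k-r_k$, so that $w_k=P_S(s_k-b_k)$. Let $d_k$ and $D_k$ be attached to $(s_k,b_k)$, and set
$$g_k=g(s_k,b_k),\qquad V_k=\tfrac12\|s_k-p\|^2+2g_k.$$
The Lipschitz bound for $I-\theta_k\Phi_k$ gives
$$\|\Phi_k(x_k+\theta_kd_k)-\Phi_kx_k-d_k\|\le\rho_k\|d_k\|.$$
Since $x_{k+1}=x_k+\theta_kd_k+(r_{k+1}-r_k)$, it follows that $\|b_{k+1}-b_k-d_k\|\le\rho_k\|d_k\|+\varepsilon_k$, where
$$\varepsilon_k=K\theta_k(\|r_k\|+\bar\epsilon_k)+K|\sigma_{k+1}-\sigma_k|(1+\|x_{k+1}\|).$$
Because $\|d_k\|^2\le V_k$, we have $\|s_{k+1}-p\|\le K\sqrt{V_k}$ and $\varepsilon_k\le o(t_k)(1+\sqrt{V_k})$. Lemma 2.4(ii) yields
$$2g_{k+1}\le(\rho_k\|d_k\|+\varepsilon_k)^2+2(1-\theta_k)D_k(s_k).\tag{3.18}$$

Next apply Lemma 2.4(iii) with $a=\Phi_kp$. On $S$, the function $\psi$ is affine and satisfies $\psi(v)\ge\sigma_k\nu\langle\mathcal Ap,v-p\rangle$. Also $\|b_k-\Phi_ks_k\|\le K\|r_k\|$. With $\chi_k=\nu\langle\mathcal Ap,p-s_{k+1}\rangle$, we obtain
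$$\tfrac12\|s_{k+1}-p\|^2\le\tfrac12\big(\rho_k\|s_k-p\|+o(t_k)\big)^2+\theta_k(1-\theta_k)D_k(s_k)+t_k\chi_k.$$
Add this to (3.18). The total coefficient of $D_k(s_k)$ is at most $2-\theta_k\le2\rho_k^2$, so
$$V_{k+1}\le\rho_k^2V_k+t_k\chi_k+o(t_k)(1+V_k).\tag{3.19}$$
By Lemma 2.3, $\{V_k\}$ is bounded. Hence $\varepsilon_k=o(t_k)$ and $b_k-\lambda As_k\to0$.

Since $1-\theta_k\le\rho_k^2$, inequality (3.18) and the triangle inequality in $\mathbb R^2$ give
$$\sqrt{2g_{k+1}}\le\rho_k\sqrt{2g_k}+\varepsilon_k.\tag{3.20}$$
Thus $g_k\to0$ by Lemma 2.2. By Lemma 2.5, every weak cluster point of $\{s_k\}$ lies in $\Omega$, so $\limsup\chi_k\le0$. Applying Lemma 2.3 to (3.19) gives $V_k\to0$, and therefore $x_k\to p$.

Under the final hypotheses, $\|r_k\|$ and $\varepsilon_k$ are $O(k^{-2})$, and $\rho_k=1-\ell/(k+k_0)$ with $\ell=\tau\theta k_0/2>1$. Induction in (3.20) gives $\sqrt{g_k}=O(1/k)$. The residual is at most $\|r_k\|+\|d_k\|+K\sigma_k=O(1/k)$. ∎

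Theorem 3.7 contains Theorem 1.2(b). The next corollary recovers part (a). It also shows that the hypothesis of (a) can hold only when the levels defined by $A$ and $B$ have no effect on the solution.

**Corollary 3.11.** *In Algorithm 1.1, assume (H1)–(H3), $\xi\in(0,1)$ and $(1-\xi)\lambda<2\beta$. If $\|x_k-v_k\|=o(\alpha_k)$, then the limit $x^*$ belongs to $VI(C,\mathcal A)$, and hence to $VI(\Omega,\mathcal A)$.*

*Proof.* By Theorem 3.7 and (3.11), $x_k$ and $u_k$ converge to $x^*\in\Omega$. For $q\in C$, (3.11) and $\lambda_k=o(\alpha_k)$ give
$$2\nu\alpha_k\langle\mathcal Au_k,u_k-q\rangle\le\|x_k-q\|^2-\|v_k-q\|^2+o(\alpha_k)=o(\alpha_k).$$
Divide by $\alpha_k$ and pass to the limit. ∎

Finally, Lemma 3.3 enlarges the convergence range of Theorem 1.3 whenever $M$ is a subdifferential.

**Corollary 3.12.** *Let $f$ be proper, convex and lower semicontinuous. Let $A$ satisfy (H3), and suppose that $A+\partial f$ has a zero. Let $\lambda>0$ and*
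$$0<\inf\theta_k\le\sup\theta_k<\min\{1,2\beta/\lambda\}.$$
*Then, for every $x_0\in H$, the sequence*
$$x_{k+1}=(1-\theta_k)x_k+\theta_k\operatorname{prox}_{\lambda f}(x_k-\lambda Ax_k)$$
*converges weakly to a zero of $A+\partial f$, and $\|x_{k+1}-x_k\|=o(k^{-1/2})$. Convergence can fail for any constant $\theta_k=\theta$ with $\theta\lambda\ge2\beta$.*

*Proof.* Take $\varphi=\lambda f$ and any $s_0\in\operatorname{dom}f$. Put
$$s_{k+1}=(1-\theta_k)s_k+\theta_k\operatorname{prox}_\varphi(x_k-\lambda Ax_k).$$
Then $e_k=x_k-s_k$ satisfies $e_{k+1}=(1-\theta_k)e_k$, so it decays geometrically.

For each zero $p$, inequality (3.3) and the bound $\|s-p\|\le1+\Lambda(s)$ give
$$\Lambda(s_{k+1})\le(1+\|e_k\|)\Lambda(s_k)-c\theta_kg(s_k)+K\|e_k\|.$$
Thus $\Lambda(s_k)$ converges and $\sum g(s_k)<\infty$. In particular, $\|s_k-p\|$ converges for every zero $p$. All weak cluster points are zeros by Lemma 2.5. These two facts imply weak convergence to a zero, by Opial's lemma [4].

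By (3.2), the sequence $g(s_k)+K\sum_{j\ge k}\|e_j\|^2$ is nonincreasing. It is also summable, so it is $o(1/k)$. The rate follows from (3.1).

For the last assertion, take $H=\mathbb R$, $f=0$, $A=I/\beta$ and $x_0=1$. ∎

## References

[1] P. N. Anh, J. K. Kim, L. D. Muu, *An extragradient algorithm for solving bilevel pseudomonotone variational inequalities*, J. Global Optim., **52** (2012), 627–639.

[2] A. B. Bakushinskii, B. T. Polyak, *On the solution of variational inequalities*, Soviet Math. Dokl., **15** (1974), 1705–1710.

[3] S. Bartz, M. N. Dao, H. M. Phan, *Conical averagedness and convergence analysis of fixed point algorithms*, J. Global Optim., **82** (2022), 351–373.

[4] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[5] L.-C. Ceng, Y.-C. Liou, C.-F. Wen, C.-H. Lo, *Hybrid implicit steepest-descent methods for triple hierarchical variational inequalities with hierarchical variational inequality constraints*, J. Nonlinear Sci. Appl., **10** (2017), doi:10.22436/jnsa.010.07.47.

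[6] D. Cortild, M. Marschner, M. Staudigl, *Regularization methods for solving hierarchical variational inequalities with complexity guarantees*, arXiv:2512.20772.

[7] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Math. Program., **53** (1992), 99–110.

[8] P. Giselsson, *Nonlinear forward-backward splitting with projection correction*, SIAM J. Optim., **31** (2021), 2199–2226.

[9] H. Iiduka, *Iterative algorithm for solving triple-hierarchical constrained optimization problem*, J. Optim. Theory Appl., **148** (2011), 580–592.

[10] L. Lampariello, G. Priori, S. Sagratella, *On the solution of monotone nested variational inequalities*, arXiv:2105.13463.

[11] P. Latafat, P. Patrinos, *Asymmetric forward–backward–adjoint splitting for solving monotone inclusions involving three operators*, Comput. Optim. Appl., **68** (2017), 57–93.

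[12] P.-E. Maingé, *A hybrid extragradient-viscosity method for monotone operators and fixed point problems*, SIAM J. Control Optim., **47** (2008), 1499–1515.

[13] S. Sabach, S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., **27** (2017), 640–660.

[14] S. Salzo, *The variable metric forward-backward splitting algorithm under mild differentiability assumptions*, SIAM J. Optim., **27** (2017), 2153–2181.

[15] Y. Xia, H. Leung, J. Wang, *A projection neural network and its application to constrained optimization problems*, IEEE Trans. Circuits Syst. I, **49** (2002), 447–458.

[16] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.

[17] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, Stud. Comput. Math., **8** (2001), 473–504.

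[18] L.-C. Zeng, M.-M. Wong, J.-C. Yao, *Strong convergence of relaxed hybrid steepest-descent methods for triple hierarchical constrained optimization*, Fixed Point Theory Appl., **2012** (2012), 24 pages.
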